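\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath,mathtools}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{I}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Info}{\mathcal I}
\newcommand{\Rate}{\mathcal R}
\newcommand{\Fc}{F_{\mathrm c}}
\newcommand{\Fa}{F_{\mathrm a}}
\newcommand{\Rc}{\mathcal R_{\mathrm c}}
\newcommand{\Ra}{\mathcal R_{\mathrm a}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sk}{sk}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large The information cost of May--Wigner stability\\ for isotropic Brownian motions under volume-preserving control}
\author{Claude}
\date{Autonomous unpublished manuscript}

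\begin{document}

\maketitle

\begin{abstract}
\noindent
Ipsen and Schomerus obtained a May--Wigner phase diagram for linear systems driven by isotropic matrix-valued white noise. We determine how far its phase boundary can be moved by a volume-preserving drift, of unrestricted amplitude, whose mutual information with the noise grows at a limited rate. In every dimension $N\geq2$, over real and complex fields, we find the least rate needed to approximate any Lyapunov spectrum with the original sum. For causal drifts this rate is piecewise linear: each pair of exponents contributes in proportion to the amount by which its separation is reduced. For drifts that may anticipate the noise it is a squared Euclidean distance, and an arbitrarily short preview suffices. The lower bounds hold at finite times and are matched at long times by explicit constructions. In the May--Wigner scaling, moving the boundary into the unstable phase takes of order $N^2$ nats per unit time. The limiting cost vanishes at the original boundary with exponent two in the causal case and exponent three in the anticipating case.
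\end{abstract}

\section{Introduction}
\label{sec:intro}

Control theory and statistical physics both contain exact statements about what a given amount of information can achieve. One is the data-rate theorem, which expresses the communication rate needed to stabilise a linear system as the sum of its positive growth rates~\cite{NE,TM}. Another is the second law with feedback, which bounds the additional work extractable from a heat bath by a mutual information~\cite{SU}.

Here we prove a statement of this kind for May's problem of the stability of large random systems~\cite{May}, in the white-noise version of Ipsen and Schomerus~\cite{IS}. In their model all directions relax at the same rate. We ask how much the stable phase can be enlarged if the total relaxation is kept fixed, but may be redistributed among the directions in response to the noise. The answer depends on how much is known about the noise, and on whether it is known before or after it acts.

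We begin with the model. Let $N\geq2$, and let $\beta=1$ and $\beta=2$ refer to real and complex fields. Let $B(t)$ be an $N\times N$ matrix Brownian motion whose value $X=B(1)$ is centred, with covariances
\begin{equation}\label{eq:cov}
\begin{aligned}
\beta=1:&\quad \E[X_{ij}X_{kl}]=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk},\\
\beta=2:&\quad \E[X^*_{ij}X_{kl}]=\delta_{ik}\delta_{jl},\qquad \E[X_{ij}X_{kl}]=\tau\delta_{il}\delta_{jk}.
\end{aligned}
\end{equation}
This noise is isotropic, i.e.\ invariant in law under unitary conjugation (for $\beta=1$, ``unitary'' always means orthogonal). We take $\tau\in(-1,1]$; the purely rotational noise $\tau=-1$ will serve as a tool. Given a noise strength $\sigma>0$, let $G(t)$ solve the Stratonovich equation $dG=\sigma\,dB\circ G$ with $G(0)=\one$. With relaxation rate $\mu$ the evolution matrix is $e^{-\mu t}G(t)$. Its Lyapunov exponents, in decreasing order, are $\gamma_i-\mu$, where~\cite{LeJan,BH,Newman,IS}
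\begin{equation}
\gamma_i=\kappa(N+1-2i),\qquad \kappa=\tfrac12(1+\tau)\sigma^2 .
\end{equation}
The stability boundary therefore lies at $\mu=\kappa(N-1)$. In the May--Wigner scaling $\sigma^2=1/N$ it tends to $\mu=(1+\tau)/2$, which is the phase boundary of~\cite{IS}. Nonlinear systems and noise with a finite correlation time are considered in~\cite{Ipsen} and~\cite{Ferraro}, respectively.

For constant coefficients such a boundary is easily moved, since any matrix with negative trace can be stabilised by adding strong enough rotations~\cite{ACW,CDI}. To pose the corresponding question for white noise, we consider
\begin{equation}\label{eq:model}
d\Pi=(-\mu+A(t))\,\Pi\,dt+\sigma\,dB\circ\Pi,\qquad \Pi(0)=\one,\qquad \Re\tr A(t)=0 .
\end{equation}
A \emph{control} is any random, locally integrable matrix function $A$ over the given field which obeys the trace condition. Its amplitude is not restricted. It is \emph{causal} if it is progressively measurable for some filtration in which $B$ is a Brownian motion; independent randomisation is allowed. We also admit controls that anticipate the noise. These are natural when $t$ is a position, as in the correspondence with disordered wires described in~\cite{IS}. In all cases we interpret~\eqref{eq:model} pathwise,
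\begin{equation}\label{eq:pathwise}
\Pi(t)=e^{-\mu t}G(t)Z(t),\qquad \dot Z=G^{-1}AG\,Z,\qquad Z(0)=\one,
\end{equation}
which is the Stratonovich solution when $A$ is causal. Let $\lambda_1(t)\geq\cdots\geq\lambda_N(t)$ be the logarithms of the singular values of $\Pi(t)$. Their sum does not depend on the control,
\begin{equation}\label{eq:det}
\lambda_1(t)+\cdots+\lambda_N(t)=-N\mu t+\sigma\Re\tr B(t).
\end{equation}
A realisation is called \emph{stable} if $\Pi(t)\to0$, so that the same coefficients damp every initial perturbation.

Let $\Info(t)$ be the mutual information between the paths of $A$ and $B$ on $[0,t]$. This is the relative entropy of their joint law with respect to the product of the marginals, measured in nats. The \emph{rate} of the control is $\limsup_{t\to\infty}\Info(t)/t$. For example, a control selected from $e^{\Rate t}$ possible paths has rate at most $\Rate$. Our results are expressed through two functions of a spectrum $\ell_1\geq\cdots\geq\ell_N$,
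\begin{align}
\Fc(\ell)&=\beta\sum_{i<j}\big[\,2\kappa(j-i)-(\ell_i-\ell_j)\,\big]_+\,,\label{eq:Fc}\\
\Fa(\ell)&=\frac{\beta}{4\kappa}\min\big\{\abs{\ell-x}^2:\ x_i-x_{i+1}\geq2\kappa\text{ for all }i<N\big\},\label{eq:Fa}
\end{align}
where $[\,\cdot\,]_+$ is the positive part and $\abs{\,\cdot\,}$ is the Euclidean norm.

The first result is a lower bound. For all $t>0$,
\begin{equation}\label{eq:main}
\Info(t)\ \geq\ t\,\E\,F\big(\lambda(t)/t\big)-C_N\big(1+\sqrt{\kappa t}\,\big),\qquad
F=\begin{cases}\Fc&\text{for every causal control},\\ \Fa&\text{for every control}.\end{cases}
\end{equation}
Here and below, $C_N$ denotes constants that depend only on $N$. No stationarity or convergence is assumed.

The second result is that neither function can be improved. Let $\ell_1\geq\cdots\geq\ell_N$ have sum $-N\mu$, and let $\epsilon>0$. We construct a causal control of rate at most $\Fc(\ell)+\epsilon$, and a control of rate at most $\Fa(\ell)+\epsilon$ which looks no more than a time $\epsilon$ ahead. For both, $\lambda(t)/t$ converges almost surely to a deterministic vector within $\epsilon$ of $\ell$. The controls are bounded, with bounds that depend on $\epsilon$.

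Together these results give the exact critical rates $\Rc(\mu)$ and $\Ra(\mu)$ for almost sure stability, for every $N\geq2$ and $0<\mu<\kappa(N-1)$. For $\sigma^2=1/N$ and fixed $0<\mu<(1+\tau)/2$, they satisfy
\begin{equation}\label{eq:largeN}
\lim_{N\to\infty}\frac{\Rc}{N^2}=\frac{\beta(1+\tau)}{6}\,p^2(3-2p),\qquad
\lim_{N\to\infty}\frac{\Ra}{N^2}=\frac{\beta(1+\tau)}{24}\,p^3(4-3p),\qquad
p=1-\sqrt{\frac{2\mu}{1+\tau}} .
\end{equation}
In the same scaling, the sum of the positive exponents, which is the quantity in the classical data-rate theorem, is only of order $N$.

Two lines of earlier work come closest. In control theory, data-rate theorems have been extended to scalar systems with random gain~\cite{KPRS}, and lower bounds based on volume growth are known for stochastic nonlinear systems~\cite{KY}. Ranade and Sahai~\cite{RS} quantify the value of side information about scalar multiplicative noise. Da Silva and Kawan~\cite{DK} study the invariance entropy of deterministic control systems on flag manifolds, where one also counts expanding directions as in~\eqref{eq:Fc}. In the theory of random matrix products, entropy has been used to separate Lyapunov exponents since Furstenberg~\cite{Furstenberg}; see~\cite{Lessa,Drogin} for recent forms. In particular, Atnip et al.~\cite{AFGQ} and Bednarski, DeWitt and Quas~\cite{BDQ} prove lower bounds on the gaps when noise is added to an arbitrary bounded sequence of matrices. They allow non-Gaussian noise, but the sequence is fixed in advance, which corresponds to rate zero. We know of no earlier determination of the spectra attainable at a positive rate. The idea of combining an exponential identity with mutual information is taken from~\cite{SU}, and the moving frame used below is classical for isotropic motions~\cite{LeJan,Newman,NRW}.

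Section~\ref{sec:lower} derives the lower bound~\eqref{eq:main}, and section~\ref{sec:upper} constructs the matching controls. In section~\ref{sec:phase} we optimise over stable spectra and obtain the phase diagram. We close with some open problems. An appendix contains two elementary facts about the Gram--Schmidt procedure.

\section{Information bounds for finite-time Lyapunov exponents}
\label{sec:lower}

To prove~\eqref{eq:main}, we first find exponential moment bounds that hold uniformly over deterministic controls, and then transfer them to random ones. Both $\Fc$ and $\Fa$ are unchanged by a common shift of all exponents, so we set $\mu=0$.

Write an invertible matrix as $g=Q(g)R(g)$, with $Q(g)$ unitary and $R(g)$ upper triangular with positive diagonal, and put $r_i(g)=\log R_{ii}(g)$. For unitary $v$ and invertible upper triangular $\Delta$ we have
\begin{equation}\label{eq:cocycle}
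r_i(vg\Delta)=r_i(g)+\log\abs{\Delta_{ii}},\qquad\text{and hence}\qquad r(gg')=r\big(gQ(g')\big)+r(g').
\end{equation}
Let $K$ be $\mathrm{SO}(N)$ for $\beta=1$ and $\mathrm U(N)$ for $\beta=2$, with normalised Haar measure $du$. In a random basis, $r$ approximates the vector $\lambda(g)$ of ordered logarithmic singular values, uniformly in $g$ (see appendix~\ref{sec:app}):
\begin{equation}\label{eq:close}
\int_K\abs{\lambda(g)-r(gu)}\,du\leq C_N .
\end{equation}

We need one fact from harmonic analysis. Let $\rho_i=(N+1-2i)/2$, so that $\gamma=2\kappa\rho$. Harish-Chandra's theorem on spherical functions states that $\int_K\exp[(z-\beta\rho)\cdot r(gu)]\,du$ is invariant under permutations of the coordinates of $z$~\cite[Ch.~IV, Thm.~4.3]{Helgason}. We use it only for vectors $z$ with zero sum, for which $g$ may be normalised to have determinant one. At $z=\beta\rho$ the integral equals one. Thus, for every invertible $g$ and every permutation $\pi$,
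\begin{equation}\label{eq:HC}
\int_K e^{\theta_\pi\cdot r(gu)}\,du=1,\qquad \theta_\pi:=\beta(\pi\rho-\rho).
\end{equation}
For $y\in\mathbb R^N$ we have $\rho\cdot y=\frac12\sum_{i<j}(y_i-y_j)$ and $\max_\pi\pi\rho\cdot y=\frac12\sum_{i<j}\abs{y_i-y_j}$. Consequently
\begin{equation}\label{eq:D}
D(y):=\max_\pi\theta_\pi\cdot y=\beta\sum_{i<j}[y_j-y_i]_+\,,\qquad \Fc(\ell)=D(\ell-\gamma).
\end{equation}

Now let $u$ be Haar distributed on $K$ and independent of everything else. For any control we define
\begin{equation}\label{eq:Y}
Y_i(t)=\int_0^t\Re\big(Q_s^\dagger A(s)Q_s\big)_{ii}\,ds,\qquad Q_s=Q(\Pi(s)u).
\end{equation}
By~\eqref{eq:pathwise}, both $Y(t)$ and $r(\Pi(t)u)$ are measurable functions of $u$ and of the paths of $A$ and $B$ on $[0,t]$. These functions do not depend on the joint law of $A$ and $B$.

Suppose that $A$ is causal, and include $u$ in the filtration at time zero. For a matrix $M$, let $M_-$ be its strictly lower triangular part and put $\sk M=M_--M_-^\dagger$. Define a moving frame $U(t)\in K$ by the Stratonovich equation
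\begin{equation}\label{eq:frame}
dU=U\circ\sk(dM),\qquad dM=U^\dagger AU\,dt+\sigma\,U^\dagger(\circ\,dB)\,U,\qquad U(0)=u,\quad M(0)=0 .
\end{equation}
The coefficients are smooth on the compact group $K$ and locally integrable in time, so there is a unique global solution. The matrix $\Delta=U^\dagger\Pi u$ starts at $\one$ and obeys $d\Delta=(dM-\sk(dM))\circ\Delta$. Since $M-\sk M$ is upper triangular with the same diagonal as $M$, the matrix $\Delta$ is upper triangular with $\Delta_{ii}=e^{M_{ii}}$. Hence $r_i(\Pi u)=\Re M_{ii}$, and $U(t)$ differs from $Q_t$ only by the phases of its columns.

By isotropy and L\'evy's characterisation, the It\^o integral $\tilde B=\int U^\dagger dB\,U$ is a Brownian motion in our filtration, with the same law as $B$. The martingale part of $dU$ is $\sigma U\sk(d\tilde B)$, and so
\begin{equation}
U^\dagger(\circ\,dB)\,U=d\tilde B+\tfrac\sigma2\,\E\big[X\sk X-(\sk X)X\big]\,dt .
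\end{equation}
For both values of $\beta$, the covariances~\eqref{eq:cov} give
\begin{equation}
\begin{aligned}
\E[X\sk X]_{il}&=\sum_{j>l}\E[X_{ij}X_{jl}]-\sum_{j<l}\E[X_{ij}X^*_{lj}]=\delta_{il}\big(\tau(N-i)-(i-1)\big),\\
\E[(\sk X)X]_{il}&=\sum_{j<i}\E[X_{ij}X_{jl}]-\sum_{j>i}\E[X^*_{ji}X_{jl}]=\delta_{il}\big(\tau(i-1)-(N-i)\big).
\end{aligned}
\end{equation}
The difference is $\delta_{il}(1+\tau)(N+1-2i)$. Thus $dM=(U^\dagger AU+\diag\gamma)\,dt+\sigma\,d\tilde B$, and we arrive at
\begin{align}
r(\Pi(t)u)&=\gamma t+W(t)+Y(t),\label{eq:split}\\
dU&=U\sk(U^\dagger AU)\,dt+\sigma\,U\circ\sk(d\tilde B).\label{eq:flag}
\end{align}
Here $W_i=\sigma\Re\tilde B_{ii}$ are independent Brownian motions with variance $2\kappa t/\beta$. These equations hold for every causal control.

Next, let $A$ be deterministic. By pathwise uniqueness for~\eqref{eq:flag}, the frame $U$, and with it $Y$, is a function of $u$ and $\tilde B_-$. According to~\eqref{eq:cov}, the entries of $\tilde B_-$ are independent standard real or complex Brownian motions whatever the value of $\tau$, and they are independent of the diagonal of $\tilde B$. Also, $\tilde B$ is independent of $u$. It follows that $Y$ is independent of $W$, and that \emph{the law of $Y$ does not depend on $\tau$}. We may therefore evaluate this law at $\tau=-1$, keeping $\sigma$ and $A$ fixed. The calculation above remains valid there, while $\gamma$ and $W$ vanish. So at $\tau=-1$ we have $Y(t)=r(gu)$ for a random matrix $g$ independent of $u$, and~\eqref{eq:HC} applies. For every $\tau$ and every deterministic control, we conclude that
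\begin{equation}\label{eq:expY}
\E\,e^{\theta_\pi\cdot Y(t)}=1\quad\text{for all }\pi,\qquad\text{and hence}\qquad \E\,e^{D(Y(t))}\leq N!\,.
\end{equation}

To pass to random controls we use the entropy inequality~\cite{DV}: for probability measures $P,P_0$ and measurable $\Psi\geq0$, the mean $\E_P\Psi$ is at most the relative entropy of $P$ with respect to $P_0$, plus $\log\E_{P_0}e^\Psi$. Take $P$ to be the law of $(A,B,u)$ on $[0,t]$ and $P_0$ the product of its three marginals. The relative entropy is then $\Info(t)$. Therefore
\begin{equation}\label{eq:DV}
\E\,\Psi(A,B,u)\leq\Info(t)+\log\sup_a\E\,e^{\Psi(a,B,u)},
\end{equation}
where the supremum runs over deterministic controls. In particular, $\E\,D(Y(t))\leq\Info(t)+\log N!$. The function $D$ is positively homogeneous and $C_N$-Lipschitz. For a causal control, \eqref{eq:split} thus gives
\begin{equation}\label{eq:causal}
t\,\Fc(\lambda(t)/t)=D(\lambda(t)-\gamma t)\leq D(Y(t))+C_N\abs{W(t)}+C_N\abs{\lambda(t)-r(\Pi(t)u)}.
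\end{equation}
Taking expectations and using~\eqref{eq:close} proves~\eqref{eq:main} with $F=\Fc$.

For an anticipating control the decomposition~\eqref{eq:split} is not available, and we must apply~\eqref{eq:DV} to the whole of $r(\Pi(t)u)$. Let $\Theta$ be the convex hull of the vectors $\theta_\pi$, and put
\begin{equation}
\Phi_t(x)=\max_{\theta\in\Theta}\Big(\theta\cdot x-\frac{\kappa t}{\beta}\abs\theta^2\Big)=t\,\Phi_1(x/t).
\end{equation}
This function is non-negative, since $0\in\Theta$, and it is $C_N$-Lipschitz. For a deterministic control and $\theta\in\Theta$, convexity and~\eqref{eq:expY} give $\E\,e^{\theta\cdot Y(t)}\leq1$. As $W$ is Gaussian and independent of $Y$,
\begin{equation}\label{eq:theta}
\E\exp\Big[\theta\cdot\big(r(\Pi(t)u)-\gamma t\big)-\frac{\kappa t}{\beta}\abs\theta^2\Big]\leq1 .
\end{equation}
We replace $\Theta$ by a finite set, using Maurey's sampling argument~\cite{Pisier}. Let $n=\lceil\kappa t\rceil$, and let $\Theta_n$ be the set of averages of $n$ vectors $\theta_\pi$, with repetitions allowed. For $\bar\theta\in\Theta_n$ the coordinates of $n\bar\theta/\beta$ are integers of modulus less than $nN$, so $\Theta_n$ has at most $(2nN)^N$ elements. Any $\theta\in\Theta$ is the mean of some random $\theta_\pi$. The average $\bar\theta$ of $n$ independent copies has mean $\theta$ and satisfies $\E\abs{\bar\theta}^2\leq\abs\theta^2+\beta^2\abs\rho^2/n$. Restricting the maximum in $\Phi_t(x)$ to $\Theta_n$ therefore lowers it by at most $\beta\abs\rho^2$, for every $x$. Summing~\eqref{eq:theta} over $\Theta_n$ yields
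\begin{equation}\label{eq:expPhi}
\E\exp\Phi_t\big(r(\Pi(t)u)-\gamma t\big)\leq e^{\beta\abs\rho^2}(2nN)^N
\end{equation}
for deterministic controls. By~\eqref{eq:DV} and~\eqref{eq:close}, every control then obeys
\begin{equation}\label{eq:anti}
\E\,\Phi_t(\lambda(t)-\gamma t)\leq\Info(t)+C_N\big(1+\sqrt{\kappa t}\,\big).
\end{equation}

It remains to check that $\Fa(\ell)\leq\Phi_1(\ell-\gamma)$ for non-increasing $\ell$. Let $\mathcal C$ be the cone of non-increasing vectors, and write
\begin{equation}\label{eq:proj}
\ell-\gamma=c+w,\qquad \Fa(\ell)=\frac{\beta}{4\kappa}\abs w^2,
\end{equation}
where $c$ is the point of $\mathcal C$ nearest to $\ell-\gamma$. Then $w\cdot c=0$, and $w\cdot c'\leq0$ for all $c'\in\mathcal C$. The second property says that the partial sums $s_k=w_1+\cdots+w_k$ satisfy $s_k\leq0$ and $s_N=0$. The first reads $\sum_{k<N}s_k(c_k-c_{k+1})=0$, so that $s_k=0$ whenever $c_k>c_{k+1}$.

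We claim that $\gamma+w=\ell-c$ is non-increasing. At a step where $c_k=c_{k+1}$, this follows from $\ell_k\geq\ell_{k+1}$. At any other step $s_k=0$, whence $w_k=-s_{k-1}\geq0\geq s_{k+1}=w_{k+1}$ (with $s_0=0$). Thus $\gamma+w$ is non-increasing, has the same sum as $\gamma$, and has partial sums no larger than those of $\gamma$. By Rado's theorem~\cite{Rado}, such a vector is a convex combination of permutations of $\gamma$. This means that $\theta=\beta w/(2\kappa)$ belongs to $\Theta$. For this choice, $\theta\cdot(c+w)-\kappa\abs\theta^2/\beta=\Fa(\ell)$, as required. With~\eqref{eq:anti}, the proof of~\eqref{eq:main} is complete.

The derivation shows why the two bounds differ. Under any causal control the term $W$ in~\eqref{eq:split} remains a Brownian motion, so information can act only through $Y$. An anticipating control can also bias the noise seen by the moving frame. As an extreme case, a causal skew-Hermitian control has $Y=0$, so that $\lambda(t)/t$ converges in probability to the uncontrolled spectrum at any rate. We shall see that, with a preview, skew-Hermitian controls suffice to approach the critical rate for stability.

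\section{Attaining the bounds over real and complex fields}
\label{sec:upper}

We again set $\mu=0$. Both constructions are special cases of the following statement. \emph{Let $y,w\in\mathbb R^N$ have zero sums and let $\epsilon>0$. There is a bounded, piecewise constant control with}
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}\frac{\Info(t)}t\leq D(y)+\frac{\beta}{4\kappa}\abs w^2+\epsilon,
\end{equation}
\emph{for which $\lambda(t)/t$ converges almost surely to a deterministic vector within $\epsilon$ of the decreasing rearrangement of $\gamma+y+w$. The value $A(t)$ depends only on the noise up to time $t+\epsilon$ and on independent randomness. The control is causal and Hermitian if $w=0$, and it is skew-Hermitian if $y=0$.}

The shift $y$ is produced by rare, strong stretches and the shift $w$ by frequent, weakly biased rotations. We first treat both as instantaneous.

For the stretch, fix a long time $T$ and write $e^{Ty}=\diag(e^{Ty_1},\ldots,e^{Ty_N})$. Let $\Omega$ be the set of those $v\in K$ which factorise as $v=L\Delta$, where $\Delta$ is upper triangular and $L$ is lower triangular with unit diagonal and
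\begin{equation}\label{eq:box}
\abs{L_{ji}}\leq e^{-T[y_j-y_i]_+},\qquad i<j .
\end{equation}
Both $L$ and $L'=e^{Ty}Le^{-Ty}$ have entries of modulus at most one, so they lie in a fixed compact set of invertible matrices. From $e^{Ty}v=L'e^{Ty}\Delta$, $r(v)=0$ and~\eqref{eq:cocycle}, we obtain $r(e^{Ty}v)=Ty+r(L')-r(L)$. Next, the entries of $L$ are smooth coordinates for the flag spanned by the columns of $v$. In these coordinates the Haar distribution of the flag has a continuous positive density. The region~\eqref{eq:box} lies in a fixed compact set, and its Lebesgue volume is a constant times $e^{-TD(y)}$, since each entry has $\beta$ real components. Writing $\abs\Omega$ for the Haar measure of $\Omega$, we find
\begin{equation}\label{eq:stretch}
\abs{r(v^\dagger e^{Ty}v)-Ty}\leq C_N\quad(v\in\Omega),\qquad -\log\abs\Omega\leq TD(y)+C_N .
\end{equation}

For the rotation, fix a short time $h$ and put $\theta=\beta w/(2\kappa)$. Given the coming evolution $g=G(h)$, we draw $v\in K$ from the density
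\begin{equation}
f(g,v)=e^{\theta\cdot r(gv)-\psi(\theta)},\qquad \psi(\theta)=\log\int_Ke^{\theta\cdot r(gu)}\,du .
\end{equation}
Let $\eta=\max_i\abs{\lambda_i(g)}$. Then $\abs{r_i(gu)}\leq\eta$ for all $u$. Moreover $\eta\leq\max(\norm{g-\one},\norm{g^{-1}-\one})$, so the usual moment estimates for linear stochastic equations give $\E\,\eta^3=O(h^{3/2})$. Let $\bar r$ and $\Sigma$ be the mean and covariance matrix of $r(gu)$ under Haar measure, at fixed $g$. The third derivatives of $\psi$ are third central moments, and are therefore $O(\eta^3)$ everywhere. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\int_Kr(gv)f(g,v)\,dv&=\nabla\psi(\theta)=\bar r+\Sigma\theta+O(\eta^3),\\
\int_Kf(g,v)\log f(g,v)\,dv&=\theta\cdot\nabla\psi(\theta)-\psi(\theta)=\tfrac12\theta\cdot\Sigma\theta+O(\eta^3).
\end{aligned}
\end{equation}
With $H=\frac12\log g^\dagger g$ we have $r_i(gu)=r_i(e^{u^\dagger Hu})=(u^\dagger Hu)_{ii}+O(\eta^2)$. For $\eta\leq1$ this is a Taylor expansion at the identity, and for $\eta>1$ it holds because $r_i(gu)$ and $(u^\dagger Hu)_{ii}$ are both bounded by $\eta$. The Haar mean of $(u^\dagger Hu)_{ii}$ is $\tr H/N$ for every $i$, and $\theta$ has zero sum. Hence $\theta\cdot\bar r=O(\eta^2)$ and $\bar r\,(\theta\cdot\bar r)=O(\eta^3)$. On the other hand, \eqref{eq:split} with $A=0$ shows that $r(gu)$, with both $g$ and $u$ random, is Gaussian with mean $\gamma h$ and covariance $(2\kappa h/\beta)\one$. Thus $\E\,\bar r=\gamma h$ and
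\begin{equation}
\E\,\Sigma\theta=\frac{2\kappa h}\beta\,\theta+h^2\gamma\,(\theta\cdot\gamma)-\E[\bar r\,(\theta\cdot\bar r)]=hw+O(h^{3/2}).
\end{equation}
Inserting this into~\eqref{eq:taylor}, the biased rotation satisfies
\begin{equation}\label{eq:rotate}
\E\,r(gv)=h(\gamma+w)+O(h^{3/2}),\qquad \E\log f(g,v)=h\,\frac{\beta}{4\kappa}\abs w^2+O(h^{3/2}).
\end{equation}

We now combine the two operations in one period of length $T=mh$. Let $G_j=G(jh)G((j-1)h)^{-1}$. To a label $z=(v_0,V_1,\ldots,V_m)\in K^{m+1}$ we associate the matrices
\begin{equation}
S_0=v_0^\dagger e^{Ty}v_0,\qquad S_j=G_jV_jS_{j-1},\qquad j=1,\ldots,m .
\end{equation}
Given the noise, we draw the label from the density
\begin{equation}
q(z\,|\,B)=\frac{1_\Omega(v_0)}{\abs\Omega}\prod_{j=1}^mf\big(G_j,V_jQ(S_{j-1})\big)
\end{equation}
with respect to Haar measure. Integrating over $V_m,V_{m-1},\ldots$ in turn shows that $q$ is normalised, and that $v_j=V_jQ(S_{j-1})$ has conditional density $f(G_j,\cdot\,)$. By~\eqref{eq:cocycle}, $r(S_m)=r(S_0)+\sum_jr(G_jv_j)$. Equations~\eqref{eq:stretch} and~\eqref{eq:rotate} therefore imply
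\begin{equation}\label{eq:period}
\frac{\E\,r(S_m)}T=\gamma+y+w+O\big(T^{-1}+h^{1/2}\big),\qquad
\frac{\E\log q}T\leq D(y)+\frac\beta{4\kappa}\abs w^2+O\big(T^{-1}+h^{1/2}\big).
\end{equation}
If $y=0$, we omit $v_0$ and take $S_0=\one$. If $w=0$, we omit the $V_j$ and their factors in $q$. In that case $S_m=G(T)S_0$ with independent factors, and $\E\,r(S_m)=\gamma T+\E\,r(S_0)$ by isotropy and~\eqref{eq:split}. So~\eqref{eq:period} holds in these cases too. We fix $T$ so large, and $h<\epsilon$ so small, that both errors in~\eqref{eq:period} are below $\epsilon/2$.

Next we replace the instantaneous operations by pulses of length $\delta<h/2$. On $[0,T)$ define
\begin{equation}
a_z(s)=\begin{cases}
\delta^{-1}T\,v_0^\dagger(\diag y)\,v_0,&0\leq s<\delta,\\
\delta^{-1}\log V_j,&\delta\leq s-(j-1)h<2\delta,\quad j=1,\ldots,m,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The principal logarithm exists for almost every $V_j\in K$. It is skew-Hermitian, and real if $\beta=1$, so $\Re\tr a_z=0$. Let $P(s)$ be the evolution~\eqref{eq:pathwise} under $a_z$. Since $G$ is continuous, the equation for $Z$ shows that $P(T)\to S_m$ almost surely as $\delta\to0$. Gr\"onwall's inequality gives
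\begin{equation}\label{eq:dom}
\sup_{s\leq T}\log\norm{P(s)^{\pm1}}\leq\log\Xi+(T\abs y+4m)\,\Xi^2,\qquad
\Xi=\sup_{s\leq T}\max\big(\norm{G(s)},\norm{G(s)^{-1}}\big).
\end{equation}
The right-hand side is integrable and does not depend on $\delta$. By dominated convergence, we can fix $\delta$ so that $\E\,r(P(T))/T$ is within $\epsilon$ of $\gamma+y+w$. The density $q$ is unaffected by this step.

Finally, we repeat the period in the current Gram--Schmidt frame. The group $K$ acts on labels by
\begin{equation}
U\cdot z=(v_0U^\dagger,UV_1U^\dagger,\ldots,UV_mU^\dagger).
\end{equation}
This action preserves Haar measure, and $a_{U\cdot z}=Ua_zU^\dagger$. At time $nT$, put
\begin{equation}
U_n=Q(\Pi(nT)),\qquad B_n(s)=U_n^\dagger\big(B(nT+s)-B(nT)\big)U_n,\qquad 0\leq s\leq T.
\end{equation}
Using fresh randomness, draw $z_n$ from $q(\,\cdot\,|\,B_n)$, and set $\zeta_n=U_n\cdot z_n$ and $A(nT+s)=a_{\zeta_n}(s)$. The components of $z_n$ can be drawn one at a time, so this control looks at most a time $h$ ahead. It is causal if $w=0$.

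The frame $U_n$ is independent of the noise increments after time $nT$. By isotropy, the pairs $(B_n,z_n)$ are therefore independent and identically distributed. The evolution over the $n$th period is $U_nP_nU_n^\dagger$, where the $P_n$ are independent copies of $P(T)$. It follows that
\begin{equation}
R(\Pi(nT))=R(P_{n-1})\cdots R(P_0).
\end{equation}
The Lyapunov exponents of such a triangular product are the means of the logarithms of the diagonal entries (see appendix~\ref{sec:app}). By~\eqref{eq:dom} and the Borel--Cantelli lemma, the variation of $\lambda(t)$ within the $n$th period is almost surely $o(n)$. Hence $\lambda(t)/t$ converges almost surely to the decreasing rearrangement of $\E\,r(P(T))/T$. Rearrangement does not increase distances, so the limit is as stated.

To bound the rate, note that the control on $[0,nT)$ is a fixed function of $\zeta_0,\ldots,\zeta_{n-1}$. Given $B$, these labels have density $\prod_{k<n}q(U_k^{-1}\cdot\zeta_k\,|\,B_k)$ with respect to Haar measure, where $U_k$ and $B_k$ are determined by $B$ and the earlier labels. Mutual information is at most the mean relative entropy of the conditional law with respect to any fixed probability measure. Thus $\Info(nT)\leq n\,\E\log q$. Since $\Info$ is non-decreasing, \eqref{eq:goal} follows from~\eqref{eq:period}, and the statement is proved.

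Now let $\ell$ be non-increasing with zero sum. The choice $y=\ell-\gamma$ and $w=0$ gives a causal control of rate at most $\Fc(\ell)+\epsilon$. Taking instead $y=c$ and $w$ from~\eqref{eq:proj}, both vectors have zero sum and $D(c)=0$, so the rate is at most $\Fa(\ell)+\epsilon$. Restoring $\mu$ yields the two controls announced in the introduction. Conversely, if $\lambda(t)/t$ converges almost surely to $\ell'$, then~\eqref{eq:main} and Fatou's lemma force a rate of at least $\Fc(\ell')$ or $\Fa(\ell')$, respectively. Both functions are continuous, so they are exactly the least rates needed to approximate $\ell$.

We remark that the causal control can be run over a digital channel. Let an observer and an actuator share, for each period, a list of independent Haar matrices. The observer transmits the index of the first entry that lies in $\Omega U_n^\dagger$, and this entry serves as $\zeta_n$. The index is geometric with mean $1/\abs\Omega$, so its entropy is at most $1-\log\abs\Omega$. For large $T$ the messages thus carry at most $\Fc(\ell)+\epsilon$ nats per unit time.

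\section{Stability phase diagram at a finite information rate}
\label{sec:phase}

For $\mu>\kappa(N-1)$ no control is needed, and for $\mu\leq0$ stability is ruled out by~\eqref{eq:det}. We therefore assume $0<\mu<\kappa(N-1)$. Let $\Rc(\mu)$ and $\Ra(\mu)$ be the minima of $\Fc$ and $\Fa$ over non-increasing vectors $\ell$ with $\ell_1\leq0$ and sum $-N\mu$. We compute these minima and then show that they are the critical rates.

Write $\ell=\gamma-\mu+y$, where $\mu$ is subtracted from each coordinate. The constraints imply
\begin{equation}\label{eq:constraints}
y_1+\cdots+y_N=0,\qquad y_i\leq\mu-\gamma_i\quad\text{for all }i .
\end{equation}
Define $k\in\{1,\ldots,N-1\}$, and then $d$ and $s$, by
\begin{equation}\label{eq:k}
(N-k)(N-k-1)<\frac{N\mu}\kappa\leq(N-k)(N-k+1),\qquad d=\kappa(N-k)-\mu,\qquad s=\frac{kd}{N-k}.
\end{equation}
The condition on $k$ is equivalent to $\mu-\gamma_k\leq s<\mu-\gamma_{k+1}$. Hence
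\begin{equation}
y^\star_i:=\min(\mu-\gamma_i,\,s)=\begin{cases}-d-\kappa(k+1-2i),&i\leq k,\\ s,&i>k,\end{cases}
\end{equation}
is a non-decreasing vector that satisfies~\eqref{eq:constraints}. It is non-zero, because $y_1^\star=\mu-\gamma_1<0$. It depends continuously on $\mu$, since the expressions for neighbouring $k$ agree at the endpoints in~\eqref{eq:k}. The corresponding spectrum $\ell^\star_i=\min(0,\gamma_i-\mu+s)$ is non-increasing. Its top $k$ exponents sit at zero, and the others keep the spacing $2\kappa$.

This spectrum minimises both costs. For the causal cost, we keep only the pairs with $i\leq k$ in~\eqref{eq:D}. Any $y$ obeying~\eqref{eq:constraints} then satisfies
\begin{equation}
\frac{D(y)}\beta\geq\sum_{i\leq k}\sum_{j>i}(y_j-y_i)=-\sum_{i\leq k}(N+k+1-2i)\,y_i\geq-\sum_{i\leq k}(N+k+1-2i)\,y^\star_i ,
\end{equation}
with equality throughout at $y=y^\star$. For the anticipating cost, note that
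\begin{equation}
y^\star\cdot(y-y^\star)=\sum_{i\leq k}(y^\star_i-s)(y_i-y^\star_i)\geq0 .
\end{equation}
Also $y^\star\cdot c\leq0$ for all $c\in\mathcal C$, by Chebyshev's sum inequality. Thus $y^\star\cdot(y-c)\geq\abs{y^\star}^2$, and so $\abs{y-c}\geq\abs{y^\star}$, with equality at $y=y^\star$ and $c=0$. Using $\sum_{i\leq k}(k+1-2i)^2=k(k^2-1)/3$, we obtain
\begin{equation}\label{eq:thresholds}
\Rc(\mu)=\beta\Big(\frac{\kappa\,k(k^2-1)}3+Nkd\Big),\qquad
\Ra(\mu)=\beta\Big(\frac{\kappa\,k(k^2-1)}{12}+\frac{Nkd^2}{4\kappa(N-k)}\Big).
\end{equation}
Both are continuous functions of $\mu$.

Consider now any causal control. On the event that the system is stable, $\lambda_1(t)\leq0$ for all large $t$. By~\eqref{eq:det}, the coordinates of $\lambda(t)/t$ sum to $-N\mu_t$, where $\mu_t\to\mu$ almost surely. On this event we thus have $\liminf_{t\to\infty}\Fc(\lambda(t)/t)\geq\Rc(\mu)$. Fatou's lemma and~\eqref{eq:main} give
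\begin{equation}\label{eq:converse}
\liminf_{t\to\infty}\frac{\Info(t)}t\geq\Rc(\mu)\,\Prob(\text{stable}).
\end{equation}
The same argument applies to every control, with $\Ra$ in place of $\Rc$.

In the other direction, take $\mu'$ slightly smaller than $\mu$ and $\epsilon<\mu-\mu'$. We apply section~\ref{sec:upper} with $(y,w)=(y^\star(\mu'),0)$ or with $(y,w)=(0,y^\star(\mu'))$. In both cases the largest exponent is at most $\mu'-\mu+\epsilon<0$. The rates are at most $\Rc(\mu')+\epsilon$ and $\Ra(\mu')+\epsilon$, respectively.

This establishes the phase diagram for $0<\mu<\kappa(N-1)$. \emph{Almost sure stability by a causal control is impossible at rates below $\Rc(\mu)$, and is achieved by a Hermitian control at any allowed rate above it. Almost sure stability by an arbitrary control is impossible at rates below $\Ra(\mu)$, and is achieved at any allowed rate above it by a skew-Hermitian control with arbitrarily short preview.}

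The factor $\Prob(\text{stable})$ in~\eqref{eq:converse} cannot be removed, since a control may be switched on by an initial coin toss. A hard limit on the number of messages leads to a stronger conclusion. Suppose that, for all large $t$, the path of a causal control on $[0,t]$ takes at most $e^{\Rate t}$ values, where $\Rate<\Rc(\mu)$. Summing~\eqref{eq:expY} over these values gives $\E\,e^{D(Y(t))}\leq N!\,e^{\Rate t}$. By Markov's inequality and~\eqref{eq:causal}, $\Prob(\Fc(\lambda(t)/t)>\Rate+\epsilon)\to0$ for every $\epsilon>0$, so stability has probability zero. The same holds for arbitrary controls when $\Rate<\Ra(\mu)$, by summing~\eqref{eq:expPhi} instead.

Finally, let $\sigma^2=1/N$ and fix $0<\mu<(1+\tau)/2$. As $N\to\infty$, \eqref{eq:k} gives $k/N\to p$ and $d\to\frac12(1+\tau)p(1-p)$, where $(1-p)^2=2\mu/(1+\tau)$. Substitution in~\eqref{eq:thresholds} yields~\eqref{eq:largeN}. The parameter $p$ is thus the fraction of exponents which the optimal spectrum holds at zero. It vanishes linearly at the uncontrolled boundary, so the two limiting costs vanish there with exponents two and three.

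\section{Conclusions and open problems}

We have found the least information rate at which a volume-preserving drift of unrestricted amplitude can approximate a prescribed Lyapunov spectrum of an isotropic Brownian motion. The answer is~\eqref{eq:Fc} for causal drifts and~\eqref{eq:Fa} for anticipating ones. For $\sigma^2=1/N$, it follows that the limiting stable phase of Ipsen and Schomerus cannot be enlarged by any such drift of rate $o(N^2)$. At rates of order $N^2$ the boundary moves according to~\eqref{eq:largeN}. As $\mu\downarrow0$ at fixed $N$, the critical rates tend to $\beta\kappa N(N^2-1)/3$ and $\beta\kappa N(N^2-1)/12$. An arbitrarily short preview therefore divides the cost of collapsing the whole spectrum by exactly four.

Several questions remain. We have not decided whether stability is possible at exactly the critical rate. Our constructions use short, strong pulses and up-to-date observations. If the amplitude is bounded in advance, or the observations arrive with a fixed delay, the lower bounds still apply, but we do not expect them to be sharp. It would be interesting to find the thresholds under these restrictions, and to see how a finite correlation time of the noise smooths the jump from $\Fc$ to $\Fa$. Lastly, the identity~\eqref{eq:HC} holds for all noncompact semisimple Lie groups with finite centre. This suggests analogous formulae for the other symmetry classes of disordered wires, with the sum over pairs in~\eqref{eq:Fc} replaced by a sum over positive roots.

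\appendix

\section{Gram--Schmidt exponents and singular values}
\label{sec:app}

We include proofs of two standard facts used above.

The first is~\eqref{eq:close}. By the singular value decomposition and the invariance of Haar measure, we may take $g=\diag(e^{\lambda_1},\ldots,e^{\lambda_N})$. Write $r=r(gu)$. The sum $r_1+\cdots+r_k$ is the logarithm of the volume spanned by the first $k$ columns of $gu$. The Cauchy--Binet formula gives
\begin{equation}
e^{2(r_1+\cdots+r_k)}=\sum_{\abs J=k}e^{2\sum_{i\in J}\lambda_i}\abs{\det u_J}^2,\qquad \sum_{\abs J=k}\abs{\det u_J}^2=1,
\end{equation}
where $u_J$ is the submatrix of $u$ with rows $J$ and columns $1,\ldots,k$. Hence
\begin{equation}
0\leq\sum_{i\leq k}(\lambda_i-r_i)\leq-\log\abs{\det u_{\{1,\ldots,k\}}} .
\end{equation}
The right-hand side does not depend on $g$. It is integrable, because $\abs{\det u_{\{1,\ldots,k\}}}^2$ is real analytic and not identically zero on the compact connected manifold $K$. Taking differences in $k$ proves~\eqref{eq:close}.

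The second fact concerns independent, identically distributed upper triangular matrices $\Delta_1,\Delta_2,\ldots$ with positive diagonals and integrable $\log\norm{\Delta_1^{\pm1}}$. Put $b_i=\E\log(\Delta_1)_{ii}$. We show that $\lambda(\Delta_n\cdots\Delta_1)/n$ converges almost surely to the decreasing rearrangement of $b$.

An entry of the product is a sum over at most $(n+1)^N$ monotone sequences of indices. Each term contains fewer than $N$ off-diagonal factors, and these are at most $e^{o(n)}$ in modulus by the Borel--Cantelli lemma. The other factors form at most $N$ runs of diagonal entries. By the strong law of large numbers, a run of length $l$ at index $i$ contributes $e^{lb_i+o(n)}$, uniformly in its position. The norm of the product is therefore at most $\exp(n\max_ib_i+o(n))$, and its diagonal entries give the reverse inequality. This identifies the largest exponent. In the lexicographically ordered basis, the $k$th exterior powers are again upper triangular, and their diagonal entries are the products of $k$ distinct diagonal entries. Applying the same argument to them identifies the sum of the $k$ largest exponents for every $k$, which completes the proof.

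\raggedright
\end{document}
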